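\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\DeclarePairedDelimiterXPP{\E}[1]{\mathbb E}{\lbrace}{\rbrace}{}{#1}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}

\title[Reconstruction in max-stable fields on trees]
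{Reconstruction of the root in branch-stationary max-stable fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when distant generations of a branch-stationary max-stable field
carry information about its root. For multiplicative cascades on at least
two letters, except those with exactly one positive multiplier at every
vertex, the root is forgotten if and only if the cascade is almost surely
summable. In the remaining case we prove a lower bound that is uniform in
the generation: a large root value can be detected with an advantage that
tends to the survival probability of the cascade. For the Gaussian
branching random walk with edge variance \(\Delta\) on the \(b\)-ary tree,
\(b\geq2\), the threshold is \(\Delta=8\log b\), twice the Kesten--Stigum
value. For Brown--Resnick fields on this tree whose variogram is a
Bernstein function \(\phi\) of the graph distance, single generations
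remember the root exactly when \(\phi(t)=\Delta t+O(1)\) with
\(\Delta<8\log b\).
\end{abstract}

\maketitle

\section{Introduction}

Let \(\A\) be a finite or countable alphabet with \(b=|\A|\geq2\), and let
\(\T=\A^*\) be the tree of finite words, rooted at \(\varnothing\).
Consider a non-negative random field \(Z=(Z_v)_{v\in\T}\) with
\(\E{Z_v}=1\) for all \(v\). Denote by \(P_1>P_2>\cdots\) the points of a
Poisson process with intensity \(p^{-2}\dd p\) on \((0,\infty)\), and mark
them with independent copies \(Z^{(i)}\) of \(Z\). Then
\begin{equation}
  \eta_v=\bigvee_{i\geq1}P_iZ_v^{(i)},\qquad v\in\T,
  \label{eq:eta}
\end{equation}
is the max-stable field with representer \(Z\); see \cite{deHaan}. Its
margins are unit Fr\'echet. Other Fr\'echet indices are obtained by taking
powers, which does not affect the questions below.

Put \(B^uf=(f_{uv})_v\). Hashorva and Novikov \cite{HN} call \(\eta\)
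\emph{branch-stationary} when \(B^u\eta\eqd\eta\) for every \(u\). They
characterise this property and verify it for multiplicative cascades and
for lognormal fields of Brown--Resnick type \cite{BR,KSH}. They also study
finiteness of the forward mass
\[
  S^+(Z)=\sum_{v\in\T}Z_v,
\]
which holds for all their cluster models. In their interpretation, an atom
\(P_iZ^{(i)}\) is a shock that spreads through a hierarchy. Our subject is
whether a shock at the top can still be seen far down, by an observer who
knows the values \(\eta_v\) but not the atoms that produced them.

Write \(f_{(n)}=(f_v)_{v\in\A^n}\) for the \(n\)-th generation of a field,
and set
\[
  \G_n=\sigma(\eta_v:|v|\geq n),\qquad \G_\infty=\bigcap_{n\geq0}\G_n.
\]
For \(x>0\) define
\[
  r_n(x)=\sup_{E\in\sigma(\eta_{(n)})}
  \bigl|\Pp\{E\mid\eta_\varnothing>x\}-\Pp\{E\}\bigr|.
\]
We say that \(\eta\) \emph{forgets its root} if \(r_n(x)\to0\) for every
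\(x\), and that it \emph{remembers its root} if \(\inf_nr_n(x)>0\) for
some \(x\).

For Markov chains on trees, this is the reconstruction problem. On the
\(b\)-ary tree, a finite-state chain with second eigenvalue \(\lambda\)
remembers its root under the Kesten--Stigum condition \(b|\lambda|^2>1\)
\cite{KS,MP}. The condition is also necessary for the Ising model
\cite{BRZ,EKPS}. Mossel \cite{Mossel} showed that it is not necessary in
general: for the ferromagnetic Potts model, the threshold approaches
\(b\lambda=1\) as the number of states grows. See \cite{Lee} for a recent
extension.

For max-stable fields, Dombry and Eyi-Minko \cite[Corollary~2.2]{DEM} bound
the absolute regularity coefficient \(\beta\) from above. When
\(Z_\varnothing=1\), their inequality gives
\begin{equation}
  \beta\bigl(\sigma(\eta_\varnothing),\G_n\bigr)
  \leq4\sum_{|v|\geq n}\E{\min(1,Z_v)}.
  \label{eq:DEM}
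\end{equation}
They also obtain a lower bound for an observer who sees the extremal atoms.
They point out in \cite[Remark~3.1]{DEM} that it is unclear how to obtain
one for the field itself.

A test case is the Gaussian branching random walk of \cite{HN}. Here
\(b<\infty\) and
\begin{equation}
  Z_v=\exp\{W_v-\Delta|v|/2\},
  \label{eq:BRW}
\end{equation}
where \(W_v\) is the sum of independent \(N(0,\Delta)\) edge variables
between the root and \(v\). This representer is summable for
\(\Delta\geq8\log b\), and a short argument shows that summability forces
the root to be forgotten. Second moments suggest that much less is needed.
Already for \(\Delta>4\log b\), every square-integrable statistic
\(\sum_{|v|=n}h(\eta_v)\) has exponentially small correlation with every
square-integrable function of the root.

\medskip
\noindent\textbf{Q1.}
\emph{How far beyond the summable range does a cascade field forget its
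root?}
\medskip

Apart from a degenerate family supported on one ray, it does not do so at
all. Theorem~\ref{thm:cascade} gives an asymptotically sharp lower bound on
\(r_n(x)\) for every other cascade that is not almost surely summable. The
multipliers of siblings may be dependent, they may vanish, and they need no
moments beyond the first. For \eqref{eq:BRW}, the role of the second
eigenvalue is played by \(\lambda=e^{-\Delta/8}\), and the root is
remembered exactly when \(b\lambda>1\). Thus the threshold that Potts models
approach in a limit is attained by this field.

The lognormal examples in \cite{HN} go beyond cascades. They include all
variograms that are Bernstein functions of the graph distance.

\medskip
\noindent\textbf{Q2.}
\emph{Which of these lognormal fields remember their root, and is
summability still the criterion?}
\medskip

Theorem~\ref{thm:radial} classifies them for finite alphabets. Summability
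is no longer the criterion. The fractional fields with Hurst index
\(H<1/2\) have infinite mass and forget their root, whereas the field with
\(H=1/2\), which has weaker pairwise dependence, remembers it.

The lower bound uses a recursive rule that accepts a vertex when two of its
descendants are accepted. This rule comes from the diluted binary subtrees
of \cite{Mossel}. The new difficulty is that \(\eta\) need not be Markov,
and different subtrees are fed by infinitely many common atoms. We dominate
the small atoms by independent ones at the price of a constant factor, in
the spirit of sprinkling \cite{Sznitman}. The finitely many large atoms are
handled by an alternative. Either they can be hidden in additional noise,
and the recursion continues, or they cannot, and this itself supplies a new
test.

Section~\ref{sec:cascades} treats cascades and compares their threshold
with the Kesten--Stigum value. Section~\ref{sec:radial} contains the
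lognormal classification. Both lower bounds rest on a result for
inhomogeneous cascades, stated in Section~\ref{sec:tests}. All proofs are in
Section~\ref{sec:proofs}.

\section{Reconstruction for branch-regenerative cascades}
\label{sec:cascades}

For two random elements, \(\beta\) is the total variation distance between
their joint law and the product of their laws. The first lemma holds for
any representer, and so covers the cluster fields of \cite[Section~3]{HN}.

\begin{lemma}
\label{lem:mixing}
If \(S^+(Z)<\infty\) almost surely, then
\begin{equation}
  \lim_{n\to\infty}\beta\bigl(\sigma(\eta_v:v\in K),\G_n\bigr)=0
  \qquad\text{for every finite }K\subset\T.
  \label{eq:beta}
\end{equation}
\end{lemma}

An \emph{offspring vector} is a non-negative random vector
\(M=(M_a)_{a\in\A}\) whose coordinates have mean one. Given independent
copies \((M_{u,a})_{a\in\A}\), \(u\in\T\), its cascade is
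\[
  Z_\varnothing=1,\qquad Z_{ua}=Z_uM_{u,a}.
\]
The corresponding field \(\eta\) is branch-stationary
\cite[Section~2.2]{HN}. Put
\[
  m(t)=\sum_{a\in\A}\E*{M_a^t\one_{\{M_a>0\}}},\qquad
  \kappa=\inf_{0\leq t\leq1}m(t),\qquad
  N=\sum_{a\in\A}\one_{\{M_a>0\}}.
\]
Each summand of \(m\) is continuous on \([0,1]\). Hence \(m\) is lower
semicontinuous there and the infimum is attained. The support of \(Z\) is a
Galton--Watson tree with offspring number \(N\), mean \(m(0)\), and survival
probability
\[
  p_*=\lim_{n\to\infty}\Pp\{Z_{(n)}\neq\zero\}.
\]

The constant \(\kappa\) is classical in the theory of branching random
walks \cite{Biggins,LP}. The next lemma belongs to that theory. We include
a short proof that covers \(\kappa=1\) without further assumptions.

\begin{lemma}
\label{lem:summable}
If \(\kappa\leq1\) and \(\Pp\{N=1\}<1\), then \(S^+(Z)<\infty\) almost
surely.
\end{lemma}

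A \emph{test} at height \(n\) is a Borel set \(D\subset[0,\infty)^{\A^n}\)
that is increasing, i.e., \(f\in D\) and \(g\geq f\) imply \(g\in D\). Our
main result is the following lower bound.

\begin{theorem}
\label{thm:cascade}
Let \(Z\) be a cascade with \(\kappa>1\). For every \(\delta>0\) there are
\(x_0<\infty\) and tests \(D_n\) such that
\begin{equation}
  \Pp\{\eta_{(n)}\in D_n\}\leq\delta,\qquad
  \Pp\{\eta_{(n)}\in D_n\mid\eta_\varnothing>x\}\geq p_*-\delta,
  \qquad n\geq0,\quad x\geq x_0.
  \label{eq:tests}
\end{equation}
The constant \(p_*\) is optimal:
\begin{equation}
  \lim_{x\to\infty}\inf_{n\geq0}r_n(x)=p_*>0.
  \label{eq:sharp}
\end{equation}
Moreover, \(\eta_\varnothing\) is not independent of \(\G_\infty\).
\end{theorem}

For strictly positive multipliers, \(p_*=1\). Both error probabilities in
\eqref{eq:tests} are then small, for a shock whose size does not depend on
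the generation.

\begin{corollary}
\label{cor:dichotomy}
For a cascade with \(\Pp\{N=1\}<1\), the conditions below are equivalent:
\begin{enumerate}[(i)]
\item \(\kappa\leq1\);
\item \(S^+(Z)<\infty\) almost surely;
\item \eqref{eq:beta} holds;
\item \(\G_\infty\) is trivial;
\item \(\eta\) forgets its root.
\end{enumerate}
\end{corollary}

For \(\kappa<1\), statement (v) also follows from \eqref{eq:DEM}, because
\(\min(1,z)\leq z^t\) for \(0<t\leq1\). The main new implication is from
(v) to (i).

\begin{remark}
The condition on \(N\) cannot be omitted. Let \(b<\infty\) and
\(M_a=b\one_{\{a=I\}}\), with \(I\) uniform on \(\A\). Then \(m(t)=b^t\) and
\(\kappa=1\), but \(\max_{|v|=n}\eta_v=b^n\eta_\varnothing\).
\end{remark}

\begin{example}
\label{ex:gauss}
Suppose that \(\log M_a\) has law \(N(-q_a/2,q_a)\), with any dependence
between the letters. Then \(m(t)=\sum_ae^{-q_at(1-t)/2}\), and the root is
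remembered if and only if
\[
  \sum_{a\in\A}e^{-q_a/8}>1.
\]
For \eqref{eq:BRW} this reads \(\Delta<8\log b\). The same constant \(8\)
occurs in the dissipativity threshold for Gaussian actions of groups acting
on trees \cite[Theorem~A]{AIM}.
\end{example}

\subsection{Comparison with the Kesten--Stigum condition}

For \eqref{eq:BRW}, the point processes
\[
  \Pi_v=\{\log(P_iZ_v^{(i)}):i\geq1\},\qquad v\in\T,
\]
form a stationary tree-indexed Markov chain, and \(\log\eta_v\) is the top
point of \(\Pi_v\). A standard Poisson chaos computation, as in
\cite{Surgailis}, identifies the analogue of the second eigenvalue.

\begin{proposition}
\label{prop:KS}
For \eqref{eq:BRW} with \(\Delta>0\), the transition operator of
\((\Pi_v)\) is self-adjoint and has norm \(\lambda=e^{-\Delta/8}\) on
centred square-integrable functions. If \(g(\eta_\varnothing)\) and
\(h(\eta_\varnothing)\) have finite positive variances, then
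\[
  \Bigl|\operatorname{Corr}\Bigl(g(\eta_\varnothing),
  \sum_{|v|=n}h(\eta_v)\Bigr)\Bigr|\leq(b\lambda^2)^{n/2},
  \qquad n\geq0.
\]
\end{proposition}

For \(4\log b<\Delta<8\log b\), these correlations vanish exponentially
fast, even if \(h\) depends on \(n\). Nevertheless, \eqref{eq:tests} holds
with \(p_*=1\).

\section{Lognormal fields with radial variograms}
\label{sec:radial}

In this section \(2\leq b<\infty\), and \(d_\T\) is the graph distance. Let
\[
  \phi(t)=\Delta t+\int_{(0,\infty)}(1-e^{-st})\,\mu(\dd s),
  \qquad \Delta\geq0,\quad \int\min(1,s)\,\mu(\dd s)<\infty,
\]
be a Bernstein function. By \cite[Section~2.1]{HN}, there is a centred
Gaussian field \(W\) with \(W_\varnothing=0\) and
\(\E{(W_v-W_w)^2}=\phi(d_\T(v,w))\), and the representer
\begin{equation}
  Z_v=\exp\{W_v-\phi(|v|)/2\}
  \label{eq:radial}
\end{equation}
generates a branch-stationary field. Define
\begin{equation}
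  c_n=\phi(n)-\frac12\phi(2n)
  =\frac12\int_{(0,\infty)}(1-e^{-sn})^2\,\mu(\dd s).
  \label{eq:cn}
\end{equation}
By monotone convergence, \(2c_n\) increases to
\(\mu(0,\infty)=\sup_{t\geq0}(\phi(t)-\Delta t)\).

\begin{theorem}
\label{thm:radial}
Let \(Z\) be given by \eqref{eq:radial}.
\begin{enumerate}[(i)]
\item If \(\Delta<8\log b\) and \(\phi(t)-\Delta t\) is bounded, then the
conclusions of Theorem~\ref{thm:cascade} hold with \(p_*=1\).
\item If \(\Delta\geq8\log b\), then \(S^+(Z)<\infty\) almost surely and
\eqref{eq:beta} holds.
\item For every \(\phi\),
\[
  r_n(x)\leq\frac{e^{-c_n/8}}{\sqrt x\,(1-e^{-1/x})},
  \qquad n\geq0,\quad x>0.
\]
\end{enumerate}
Hence \(\eta\) remembers its root under the assumptions of \emph{(i)}, and
forgets it in all other cases.
\end{theorem}

\begin{example}
Let \(\phi(t)=t^{2H}\) with \(0<H<1/2\). Then
\(c_n=(1-2^{2H-1})n^{2H}\), so the root is forgotten. On the other hand,
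\(\Pp\{Z_v<b^{-n}\}\to0\) as \(n=|v|\to\infty\). By Markov's inequality,
with probability tending to one at least half of generation \(n\) satisfies
\(Z_v\geq b^{-n}\). Almost surely, infinitely many generations therefore
have mass at least \(1/2\), and \(S^+(Z)=\infty\). Thus
Corollary~\ref{cor:dichotomy} does not extend to all branch-stationary
lognormal fields.

Memory is also not monotone in the variogram. For integers \(t\geq0\),
\[
  1-e^{-t}\leq t^{2H}\leq t.
\]
The two outer functions give fields that remember their root, and the
middle one does not.
\end{example}

\begin{remark}
Part (iii) concerns one generation at a time. When \(\Delta<8\log b\) and
\(\phi(t)-\Delta t\) is unbounded, we do not determine whether
\(\G_\infty\) is trivial.
\end{remark}

\section{Tests for inhomogeneous cascades}
\label{sec:tests}

Again let \(2\leq b<\infty\). We now allow the multipliers to depend on the
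height above the observed generation. Given offspring vectors
\(M^1,M^2,\ldots\), define random vectors \(X^n\in[0,\infty)^{\A^n}\) by
\[
  X^0=1,\qquad X^n_{av}=M^n_aX^{n-1,a}_v,
\]
where the \(X^{n-1,a}\) are independent copies of \(X^{n-1}\), independent
of \(M^n\). Iterating, we get
\begin{equation}
  X^{n+k}_{wv}=V^{n,k}_wX^{n,w}_v,\qquad w\in\A^k,\quad v\in\A^n.
  \label{eq:block}
\end{equation}
Here \(\E{V^{n,k}_w}=1\), and the \(X^{n,w}\) are independent copies of
\(X^n\), independent of \(V^{n,k}\).

Let \(\xi^n\) be the max-stable vector with representer \(X^n\). By
\eqref{eq:block}, \(B^w\xi^{n+k}\eqd\xi^n\) for \(w\in\A^k\). For
independent copies \(\xi^{n,j}\) and finitely many constants
\(\theta_j>0\), max-stability gives
\begin{equation}
  \bigvee_j\theta_j\xi^{n,j}\eqd\Bigl(\sum_j\theta_j\Bigr)\xi^n.
  \label{eq:maxstable}
\end{equation}

\begin{proposition}
\label{prop:tests}
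Suppose that \(M^n\) converges in law to an offspring vector \(M\) that has
\(\kappa>1\) and is not almost surely \((1,\ldots,1)\). Let \(p_*\) be the
survival probability for \(M\), and assume
\(\Pp\{X^n\neq\zero\}\geq p_*\) for all \(n\). Then for every \(\delta>0\)
there are \(x_0<\infty\) and tests \(D_n\) with
\[
  \Pp\{\xi^n\in D_n\}\leq\delta,\qquad
  \Pp\{x_0X^n\in D_n\}\geq p_*-\delta,\qquad n\geq0.
\]
\end{proposition}

The proof uses three lemmas. The first is the central estimate. It involves
\[
  \Lambda_n(x)=\sup_D\bigl(\Pp\{xX^n\in D\}-\Pp\{\xi^n\in D\}\bigr),
\]
where \(D\) runs over the tests at height \(n\). This quantity is small
when an atom of size \(x\) is nearly stochastically dominated by \(\xi^n\).

\begin{lemma}
\label{lem:decouple}
For every \(\gamma\in(0,1)\) there are \(J\in\mathbb N\) and \(U>0\),
depending only on \(\gamma\), such that
\[
  \Pp\{B^w\xi^{n+k}\in5D,\ B^{w'}\xi^{n+k}\in5D\}
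  \leq\gamma+4\bigl(\Pp\{\xi^n\in D\}+J\Lambda_n(JU)\bigr)^2
\]
for all \(n\geq0\), \(k\geq1\), distinct \(w,w'\in\A^k\), and tests \(D\)
at height \(n\).
\end{lemma}

For \(\tau>0\) and \(c\in(0,1)\), retain each \(w\in\A^k\) with
\(V^{n,k}_w>\tau\) independently with probability \(c\). Let
\(\pi^{n,k}_j(\tau,c)\) be the probability that at least \(j\) words are
retained.

\begin{lemma}
\label{lem:amplify}
Let \(D\) be a test at height \(n\) with \(\Pp\{xX^n\in D\}\geq c\) and
\(\Pp\{\xi^n\notin D\}\geq c\). For \(k,R\in\mathbb N\) and \(\tau>0\), the
test
\[
  D'=\{f:B^wf\in RD\text{ for some }w\in\A^k\}
\]
at height \(n+k\) satisfies
\[
  \Pp\{\xi^{n+k}\in D'\}\leq\frac{b^k\log(1/c)}R,\qquad
  \Pp\Bigl\{\frac{Rx}\tau X^{n+k}\in D'\Bigr\}\geq\pi^{n,k}_1(\tau,c).
\]
\end{lemma}

Under the assumptions of Proposition~\ref{prop:tests}, let \(Z\) be the
cascade of \(M\). Define \(\pi^{\infty,k}_j\) as above, with \(Z_{(k)}\) in
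place of \(V^{n,k}\). For fixed \(k\), the vector \(V^{n,k}\) converges in
law to \(Z_{(k)}\). The number of coordinates exceeding \(\tau\) is lower
semicontinuous, so the portmanteau theorem yields
\begin{equation}
  \liminf_{n\to\infty}\pi^{n,k}_j(\tau,c)\geq\pi^{\infty,k}_j(\tau,c).
  \label{eq:lsc}
\end{equation}

\begin{lemma}
\label{lem:growth}
Under the assumptions of Proposition~\ref{prop:tests}:
\begin{enumerate}[(i)]
\item \(\lim_{k\to\infty}\lim_{\tau\downarrow0}
\pi^{\infty,k}_1(\tau,c)=p_*\) for every \(c\in(0,1)\);
\item there are \(\rho\in(0,p_*/2]\) and \(\ell\in\mathbb N\) such that
\(\pi^{\infty,\ell}_2(5,\rho)>\rho\).
\end{enumerate}
\end{lemma}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Fix \(K\) and \(\tau>0\). Let \(\eta'\) be the maximum of those atoms in
\eqref{eq:eta} that exceed \(\tau\) somewhere on \(K\), and let \(\eta''\)
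be the maximum of the others. These fields are independent and
\(\eta=\eta'\vee\eta''\). On \(\{\min_{v\in K}\eta_v>\tau\}\), the fields
\(\eta\) and \(\eta'\) agree on \(K\).

The number of atoms in \(\eta'\) is Poisson with mean
\(\theta\leq|K|/\tau\). Hence \(\sum_v\eta'_v<\infty\) almost surely. Also,
\[
  \Pp\{\eta''_v<t\}\leq e^{\theta-1/t}\leq e^\theta t,\qquad t>0.
\]
By the Borel--Cantelli lemma, applied conditionally on \(\eta'\), only
finitely many \(v\) satisfy \(\eta''_v<\eta'_v\). With probability tending
to one, \(\eta\) and \(\eta''\) therefore agree on \(\{|v|\geq n\}\).
Comparing both the joint law and the product law with the law of the
independent pair gives
\[
  \limsup_{n\to\infty}\beta\bigl(\sigma(\eta_v:v\in K),\G_n\bigr)
  \leq2|K|e^{-1/\tau}.
\]
Now let \(\tau\downarrow0\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:summable}]
Since \(m(1)=b>1\), we have \(m(t)\leq1\) for some \(t\in[0,1)\). If
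\(t=0\), then \(\E N\leq1\) and \(\Pp\{N=1\}<1\), so the support of \(Z\) is
almost surely finite.

Suppose that \(t>0\). Then \(\sum_{|v|=n}Z_v^t\) is a non-negative
supermartingale, and hence \(\sup_vZ_v<\infty\) almost surely. By monotone
convergence and \(b\geq2\), there is \(C_0\geq1\) with
\[
  \sum_a\E{\min(M_a,C_0M_a^t)}\geq\frac32.
\]
Fix \(L\geq1\) and set
\[
  C=C_0L^{1-t},\qquad h(z)=Cz^t-\min(z,Cz^t)\geq0.
\]
For \(0\leq z\leq L\) we have \(Cz^t\geq C_0z\). Thus \(h(z)=Cz^t-z\) and
\begin{equation}
  \sum_a\E{h(zM_a)}
  \leq Cz^tm(t)-z\sum_a\E{\min(M_a,C_0M_a^t)}
  \leq h(z)-\frac z2.
  \label{eq:lyap}
\end{equation}
Let \(\T_L\) consist of those \(v\) for which \(Z_u\leq L\) at every prefix
\(u\) of \(v\), including \(v\). Put
\(h_n=\E{\sum_{v\in\T_L,|v|=n}h(Z_v)}\). By \eqref{eq:lyap},
\[
  h_{n+1}\leq h_n-\frac12\E[\Big]{\sum_{v\in\T_L,\,|v|=n}Z_v}.
\]
Summing over \(n\) gives \(\E{\sum_{v\in\T_L}Z_v}\leq2h(1)<\infty\). Almost
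surely \(\T_L=\T\) for some integer \(L\), which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
The variables \(1/P_i\) are the arrival times of a unit-rate Poisson
process, so \(iP_i\to1\) almost surely. Choose \(J\) and \(U\) such that
\begin{equation}
  \Pp\Bigl\{P_1\leq U,\ \ \frac1{2i}\leq P_i\leq\frac2i
  \text{ for all }i>J\Bigr\}\geq1-\frac\gamma2.
  \label{eq:envelope}
\end{equation}
For independent copies \(X^{(i)}\) of \(X^n\), put
\[
  Y'=\bigvee_{i\leq J}UX^{(i)},\qquad
  Y''=\bigvee_{i>J}\frac2iX^{(i)},\qquad Y=Y'\vee Y''.
\]
The vector \(Y\) is almost surely finite by the Borel--Cantelli lemma.

Use \eqref{eq:block} for every atom of \(\xi^{n+k}\), and condition on all
the points \(P_i\) and their upper blocks \(V^{(i)}\). The vectors
\(B^w\xi^{n+k}\) and \(B^{w'}\xi^{n+k}\) are then independent. The first has
the law of \(\bigvee_iQ^w_iX^{(i)}\), where \(Q^w_1>Q^w_2>\cdots\) are the
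positive values among the \(P_iV^{(i)}_w\), and likewise for the second.

Since \(\E{V^{(i)}_w}=1\), the Poisson mapping theorem gives
\((Q^w_i)_i\eqd(P_i)_i\). Outside an event of probability at most
\(\gamma\), both \(Q^w\) and \(Q^{w'}\) obey the upper bounds in
\eqref{eq:envelope}. As \(5D\) is increasing, it follows that
\begin{equation}
  \Pp\{B^w\xi^{n+k}\in5D,\ B^{w'}\xi^{n+k}\in5D\}
  \leq\gamma+\Pp\{Y\in5D\}^2.
  \label{eq:square}
\end{equation}

To bound the last probability, take \((P_i)\) independent of the
\(X^{(i)}\). Form a copy \(\xi\) of \(\xi^n\) by marking \(P_i\) with
\(X^{(i)}\) for \(i>J\), and with a fresh copy of \(X^n\) for \(i\leq J\).
Then \(\xi\) is independent of \(X^{(1)},\ldots,X^{(J)}\). The event
\(\{P_i\geq1/(2i)\text{ for all }i>J\}\) is independent of \(Y\), has
probability at least \(1/2\), and implies \(Y''\leq4\xi\). Hence
\begin{equation}
  \Pp\{Y\in5D\}\leq2\,\Pp\{Y'\vee4\xi\in5D\}.
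  \label{eq:sprinkle}
\end{equation}

For each fixed vector \(f\), the set \(\{g:(g/J)\vee f\in5D\}\) is a test.
The definition of \(\Lambda_n\) therefore gives
\[
  \Pp\{UX^n\vee f\in5D\}\leq\Pp\{(\xi^n/J)\vee f\in5D\}+\Lambda_n(JU).
\]
Apply this \(J\) times, each time conditioning on the other terms, to
replace \(UX^{(1)},\ldots,UX^{(J)}\) by independent copies of \(\xi^n/J\).
By \eqref{eq:maxstable}, the maximum of these copies and \(4\xi\) has the
law of \(5\xi^n\). Thus
\[
  \Pp\{Y'\vee4\xi\in5D\}\leq\Pp\{\xi^n\in D\}+J\Lambda_n(JU).
\]
Together with \eqref{eq:square} and \eqref{eq:sprinkle}, this proves the
lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
By \eqref{eq:maxstable}, \(\xi^n\) has the law of the maximum of \(R\)
independent copies of \(\xi^n/R\). If this maximum lies outside the
increasing set \(D\), then so does every copy. Hence
\[
  c\leq\Pp\{\xi^n\notin D\}
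  \leq\bigl(1-\Pp\{\xi^n\in RD\}\bigr)^R
  \leq\exp\bigl(-R\,\Pp\{\xi^n\in RD\}\bigr).
\]
A union bound over \(w\in\A^k\) gives the first inequality.

By \eqref{eq:block}, the vector \((Rx/\tau)X^{n+k}\) belongs to \(D'\)
whenever \(V^{n,k}_w>\tau\) and \(xX^{n,w}\in D\) for some \(w\). The events
\(\{xX^{n,w}\in D\}\) are independent of each other and of \(V^{n,k}\), and
each has probability at least \(c\). This gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The number of positive coordinates of \(Z_{(k)}\) is a Galton--Watson
process with mean \(m(0)\geq\kappa>1\). It tends to infinity with
probability \(p_*\) and is otherwise eventually zero. This proves (i).

For (ii) we use the usual embedded branching process; cf.\ \cite{Biggins}.
By Jensen's inequality, \(m(t)\geq b\geq\kappa\) for \(t\geq1\), so
\(m\geq\kappa\) on \([0,\infty)\). Some \(M_a\) has mean one and is not
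constant. Hence \(m(t)\geq q\theta^t\) for some \(q>0\) and \(\theta>1\).
Choose \(t_0\geq0\) with \(q\theta^{t_0/2}\geq2\), and then
\(s\in(0,\frac12\log\theta)\) with \(e^{-st_0}\kappa>1\). We obtain
\[
  \inf_{t\geq0}e^{-st}m(t)\geq\min(e^{-st_0}\kappa,2)>1.
\]

Let \((S_k)\) be a random walk with step distribution
\(m(0)^{-1}\sum_a\Pp\{M_a>0,\ \log M_a\in\cdot\}\). The Cram\'er--Chernoff
theorem \cite[Section~2.2.1]{DZ} states that
\[
  \lim_{k\to\infty}\Pp\{S_k\geq sk\}^{1/k}
  =\inf_{t\geq0}\E{e^{t(S_1-s)}}
  =\frac1{m(0)}\inf_{t\geq0}e^{-st}m(t).
\]
Consequently, for some \(k_0\),
\[
  \E*{\#\{w\in\A^{k_0}:Z_w\geq e^{sk_0}\}}
  =m(0)^{k_0}\Pp\{S_{k_0}\geq sk_0\}>1.
\]
Keep those words of length \(jk_0\) for which the product of the multipliers
over each of the \(j\) consecutive blocks is at least \(e^{sk_0}\). Their
number is a supercritical Galton--Watson process in \(j\). It tends to
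infinity with some probability \(p_0\in(0,p_*]\). For large \(j\), all
these words satisfy \(Z_w>5\). With \(\rho=p_0/2\) we get
\[
  \liminf_{j\to\infty}\pi^{\infty,jk_0}_2(5,\rho)\geq p_0>\rho.
\]
Take \(\ell=jk_0\) with \(j\) large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
We first record an elementary test. For fixed \(n\) and \(\varepsilon>0\),
the set \(D=\{f:\max_vf_v>b^n/\varepsilon\}\) satisfies
\begin{equation}
  \Pp\{\xi^n\in D\}\leq\varepsilon,\qquad
  \lim_{x\to\infty}\Pp\{xX^n\in D\}=\Pp\{X^n\neq\zero\}\geq p_*.
  \label{eq:start}
\end{equation}
The task is to keep \(x\) bounded as \(n\) grows.

\emph{Choice of constants.}
Take \(\rho\) and \(\ell\) from Lemma~\ref{lem:growth}(ii), and put
\[
  \varepsilon=b^{-2\ell}/16,\qquad \gamma=\varepsilon b^{-2\ell}.
\]
Take \(J\) and \(U\) from Lemma~\ref{lem:decouple}, and let
\(c=\varepsilon/J\). By Lemma~\ref{lem:growth}(i), there are \(k\geq1\) and
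\(\tau>0\) with \(\pi^{\infty,k}_1(\tau,c)>\rho\). Choose
\(R\in\mathbb N\) with \(b^k\log(1/c)\leq R\varepsilon\). By
\eqref{eq:lsc}, there is \(n_0\) such that
\begin{equation}
  \pi^{n,\ell}_2(5,\rho)\geq\rho,\qquad
  \pi^{n,k}_1(\tau,c)\geq\rho,\qquad n\geq n_0.
  \label{eq:n0}
\end{equation}
Given \(x_*>0\), call a height \(n\) \emph{good} if it has a test \(D\) with
\begin{equation}
  \Pp\{\xi^n\in D\}\leq\varepsilon,\qquad \Pp\{x_*X^n\in D\}\geq\rho.
  \label{eq:good}
\end{equation}
Using \eqref{eq:start}, fix \(x_*\geq RJU/\tau\) so large that \(n_0\) is
good.

\emph{Induction.}
Let \(n\geq n_0\) be good. We show that \(n+k\) or \(n+\ell\) is good.

Suppose first that \(\Lambda_n(JU)>c\). Then some test \(D\) satisfies
\[
  \Pp\{JUX^n\in D\}-\Pp\{\xi^n\in D\}>c.
\]
In particular, \(\Pp\{JUX^n\in D\}>c\) and \(\Pp\{\xi^n\notin D\}>c\).
Lemma~\ref{lem:amplify}, the bound \eqref{eq:n0}, and the choice of \(R\)
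and \(x_*\) show that \(n+k\) is good.

Suppose next that \(\Lambda_n(JU)\leq c\). Take \(D\) from \eqref{eq:good}
and define a test at height \(n+\ell\) by
\[
  D'=\{f:B^wf\in5D\text{ for at least two }w\in\A^\ell\}.
\]
Summing Lemma~\ref{lem:decouple} over the pairs of words gives
\[
  \Pp\{\xi^{n+\ell}\in D'\}
  \leq\frac{b^{2\ell}}2(\gamma+16\varepsilon^2)=\varepsilon.
\]
By \eqref{eq:block}, \(x_*X^{n+\ell}\in D'\) as soon as two words \(w\)
satisfy \(V^{n,\ell}_w>5\) and \(x_*X^{n,w}\in D\). Hence
\[
  \Pp\{x_*X^{n+\ell}\in D'\}\geq\pi^{n,\ell}_2(5,\rho)\geq\rho,
\]
and \(n+\ell\) is good.

It follows that the good heights from \(n_0\) onwards form an infinite set
with gaps at most \(L=\max(k,\ell)\).

\emph{Passage to all heights.}
Fix \(\delta>0\). By Lemma~\ref{lem:growth}(i) and \eqref{eq:lsc}, we can
choose first \(k_1\geq1\), then \(\tau_1>0\), and then \(n_1\geq n_0\) such
that
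\[
  \pi^{n,j}_1(\tau_1,\rho)\geq p_*-\delta,\qquad
  k_1\leq j\leq k_1+L,\quad n\geq n_1.
\]
Choose \(R_1\in\mathbb N\) with \(b^{k_1+L}\log(1/\rho)\leq R_1\delta\).
Every sufficiently large integer equals \(n+j\) for some good \(n\geq n_1\)
and some \(j\) in this range. Since \(1-\varepsilon\geq1/2\geq\rho\),
Lemma~\ref{lem:amplify} applies to the test in \eqref{eq:good}, with
\(\rho\) in place of \(c\). It yields the required test at height \(n+j\)
for every \(x_0\geq R_1x_*/\tau_1\). The finitely many remaining heights are
covered by \eqref{eq:start}, with \(\delta\) in place of \(\varepsilon\),
after increasing \(x_0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Since \(Z_\varnothing=1\), we have \(\eta_\varnothing=P_1\). Also
\(\eta\geq P_1Z^{(1)}\), and \(Z^{(1)}\) is independent of \(P_1\). Every
test \(D\) therefore satisfies
\begin{equation}
  \Pp\{\eta_{(n)}\in D\mid\eta_\varnothing>x\}
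  \geq\Pp\{x_0Z_{(n)}\in D\},\qquad x\geq x_0.
  \label{eq:top}
\end{equation}
If \(M=(1,1,\ldots)\) almost surely, then \(\eta\) is constant on \(\T\) and
\eqref{eq:tests} is immediate. Otherwise, for finite \(\A\), apply
Proposition~\ref{prop:tests} with \(M^n\eqd M\). In this case
\(X^n\eqd Z_{(n)}\) and \(\xi^n\eqd\eta_{(n)}\), so \eqref{eq:tests}
follows from \eqref{eq:top}.

For countably infinite \(\A\), take finite alphabets \(\A_j\uparrow\A\).
Let \(m_j\), \(N_j\) and \(e_j\) be the moment function, offspring number
and extinction probability of the restricted cascade. The compact sets
\(\{t\in[0,1]:m_j(t)\leq1\}\) decrease to the empty set. Thus
\(\min_{[0,1]}m_j>1\) and \(e_j<1\) for large \(j\). The \(e_j\) decrease to
some \(e_\infty\in[1-p_*,1)\). Passing to the limit in
\(e_j=\E{e_j^{N_j}}\) shows that \(e_\infty\) is a fixed point of
\(s\mapsto\E{s^N}\), where \(s^\infty=0\). So is \(1-p_*\). On \([0,1)\)
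this power series is convex, is bounded by one, and is not the identity.
Hence it has at most one fixed point there, and \(e_\infty=1-p_*\). The
tests for a sufficiently large \(\A_j\) now give \eqref{eq:tests}.

We have \(p_*>0\) because \(m(0)>1\), and \eqref{eq:tests} gives the lower
bound in \eqref{eq:sharp}. For the upper bound, let \(\eta^-\) be the
maximum of the atoms with \(P_i\leq x\). It is independent of
\(\{\eta_\varnothing>x\}\), and \(\Pp\{\eta\neq\eta^-\}\leq1/x\). Given
\(\eta_\varnothing>x\), we have \(\eta_{(n)}=\eta^-_{(n)}\) unless
\(P_2>x\) or \(Z^{(1)}_{(n)}\neq\zero\). Since
\(\Pp\{P_2>x\mid P_1>x\}\leq1/x\), we obtain
\[
  r_n(x)\leq\Pp\{Z_{(n)}\neq\zero\}+\frac2x.
\]
This proves \eqref{eq:sharp}.

Finally,
\[
  \Pp\{\eta_\varnothing>x\}\,r_n(x)
  \leq\E*{\bigl|\Pp\{\eta_\varnothing>x\mid\G_n\}
  -\Pp\{\eta_\varnothing>x\}\bigr|}.
\]
If \(\eta_\varnothing\) were independent of \(\G_\infty\), reverse
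martingale convergence would give \(r_n(x)\to0\) for every \(x\). This
contradicts \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Lemmas~\ref{lem:summable} and~\ref{lem:mixing} show that (i) implies (ii)
and that (ii) implies (iii). Under (iii), \(\G_\infty\) is independent of
every finite set of coordinates, and hence of itself. This gives (iv). The
reverse martingale argument just used shows that (iv) implies (v).
Theorem~\ref{thm:cascade} shows that (v) implies (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KS}]
Each \(\Pi_v\) is a Poisson process with intensity
\(\nu(\dd y)=e^{-y}\dd y\). Along an edge, its points move independently
according to the \(\nu\)-preserving kernel
\[
  Tf(y)=\E{f(y+\zeta-\Delta/2)},\qquad \zeta\sim N(0,\Delta).
\]
Write \(f(y)=e^{y/2}f_0(y)\), which identifies \(L^2(\nu)\) isometrically
with \(L^2(\dd y)\). Gaussian tilting gives
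\[
  Tf(y)=e^{-\Delta/8}e^{y/2}\E{f_0(y+\zeta)}.
\]
Convolution with a centred Gaussian law is self-adjoint and has norm one on
\(L^2(\dd y)\). Thus \(T\) is self-adjoint with norm \(\lambda\).

For \(f\in L^1(\nu)\cap L^2(\nu)\), the functional
\[
  \mathcal E_f(\Pi)=e^{-\int f\dd\nu}\prod_{y\in\Pi}(1+f(y))
\]
has chaos expansion \(\sum_{j\geq0}I_j(f^{\otimes j})/j!\), and these
functionals span a dense subspace of \(L^2\); see
\cite{Surgailis} and \cite[Chapter~18]{LastPenrose}. The transition
operator \(\mathbf T\) of the chain maps \(\mathcal E_f\) to
\(\mathcal E_{Tf}\). It therefore acts as \(T^{\otimes j}\) on the \(j\)-th
chaos, which proves the first assertion.

Regard \(g\) and \(h\) as functions of the point process, normalised to have
mean zero and variance one. For \(|v|=n\), we then have
\(|\E{g(\eta_\varnothing)h(\eta_v)}|\leq\lambda^n\). If \(v,w\in\A^n\) have
their last common ancestor \(j\) generations above them, the Markov property
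gives
\[
  \E{h(\eta_v)h(\eta_w)}=\|\mathbf T^jh\|_2^2\geq0.
\]
The variance of \(\sum_{|v|=n}h(\eta_v)\) is thus at least \(b^n\), and the
absolute correlation is at most \(b^n\lambda^n/b^{n/2}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
We first identify the law of one generation. Put
\[
  \Delta_j=\frac{\phi(2j)-\phi(2j-2)}2
  =\Delta+\frac12\int e^{-s(2j-2)}(1-e^{-2s})\,\mu(\dd s),\qquad j\geq1.
\]
Then \(\Delta_j\geq0\) and \(\Delta_j\to\Delta\). If \(v,w\in\A^n\) and
\(d_\T(v,w)=2i\), then by \eqref{eq:cn}
\[
  \operatorname{Cov}(W_v,W_w)=\phi(n)-\frac12\phi(2i)
  =c_n+\sum_{j=i+1}^n\Delta_j.
\]
Let \(M^j\) have independent coordinates with
\(\log M^j_a\sim N(-\Delta_j/2,\Delta_j)\), and define \(X^n\) and \(\xi^n\)
as in Section~\ref{sec:tests}. Comparing means and covariances of the
logarithms gives
\begin{equation}
  Z_{(n)}\eqd G_nX^n,\qquad \log G_n\sim N(-c_n/2,c_n),
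  \label{eq:factor}
\end{equation}
where the scalar \(G_n\) is independent of \(X^n\). Since \(\E{G_n}=1\), we
also have \(\eta_{(n)}\eqd\xi^n\).

\emph{Proof of (i).}
By \eqref{eq:top}, it suffices to find tests and a constant \(x_0\) with
\(\Pp\{\eta_{(n)}\in D_n\}\leq\delta\) and
\(\Pp\{x_0Z_{(n)}\in D_n\}\geq1-\delta\) for all \(n\). The other
conclusions then follow as for Theorem~\ref{thm:cascade}.

Suppose that \(\Delta>0\). The limit in law of \(M^j\) is non-constant and
has \(\kappa=be^{-\Delta/8}>1\) and \(p_*=1\). All the \(X^n\) are strictly
positive. Proposition~\ref{prop:tests} gives tests \(D_n\) and \(x_1\) with
\[
  \Pp\{\eta_{(n)}\in D_n\}\leq\delta/2,\qquad
  \Pp\{x_1X^n\in D_n\}\geq1-\delta/2.
\]
As \((c_n)\) is bounded, there is \(x_0\) with
\(\Pp\{x_0G_n<x_1\}\leq\delta/2\) for all \(n\). Now use \eqref{eq:factor}.

If \(\Delta=0\), then \(\phi\) is bounded. Let \(D_n\) consist of the
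vectors with at least half of their coordinates above \(2/\delta\). For any
\(v\in\A^n\), Markov's inequality gives
\[
  \Pp\{\eta_{(n)}\in D_n\}\leq2\,\Pp\{\eta_v>2/\delta\}\leq\delta,\qquad
  \Pp\{x_0Z_{(n)}\notin D_n\}\leq2\,\Pp\{x_0Z_v\leq2/\delta\}.
\]
The family \((\log Z_v)_{v\in\T}\) is tight. For large \(x_0\), the last
bound is therefore at most \(\delta\) for all \(n\).

\emph{Proof of (ii).}
The function \(\phi(t)-\Delta t\) is again a Bernstein function. Hence
\(Z\eqd(Z'_vZ''_v)_{v\in\T}\), where \(Z'\) is the cascade \eqref{eq:BRW}
and \(Z''\) is an independent field with unit means. The cascade has
\(\kappa=be^{-\Delta/8}\leq1\), so Lemma~\ref{lem:summable} gives
\[
  \E{S^+(Z'Z'')\mid Z'}=S^+(Z')<\infty\qquad\text{almost surely}.
\]
Thus \(S^+(Z)<\infty\) almost surely, and Lemma~\ref{lem:mixing} applies.

\emph{Proof of (iii).}
By \eqref{eq:factor}, we may realise the root and generation \(n\) jointly
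as
\[
  \eta_\varnothing=\bigvee_i\frac{Q_i}{G^{(i)}},\qquad
  \eta_{(n)}=\bigvee_iQ_iX^{(i)},\qquad Q_i=P_iG^{(i)},
\]
with independent copies \(G^{(i)}\) of \(G_n\) and \(X^{(i)}\) of \(X^n\).
The pairs \((Q_i,G^{(i)})\) form a Poisson process with intensity
\(y^{-2}\dd y\otimes g\,\Pp\{G_n\in\dd g\}\). Let \(\widehat G\) and
\(\widehat G'\) be independent with the size-biased law
\(g\,\Pp\{G_n\in\dd g\}\), and put \(\psi(y)=\Pp\{y>x\widehat G\}\).

Let \(\mathcal H\) be generated by the point process
\(\sum_i\delta_{(Q_i,X^{(i)})}\). It contains \(\sigma(\eta_{(n)})\), and
the marking theorem gives
\[
  F:=\Pp\{\eta_\varnothing\leq x\mid\mathcal H\}=\prod_i(1-\psi(Q_i)).
\]
We have \(\int_0^\infty\psi(y)y^{-2}\dd y=x^{-1}\E{1/\widehat G}=1/x\) and
\[
  I:=\int_0^\infty\psi(y)^2y^{-2}\dd y
  =\frac1x\E*{\frac1{\max(\widehat G,\widehat G')}}
  \leq\frac1x\bigl(\E{\widehat G^{-1/2}}\bigr)^2
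  =\frac1x\bigl(\E{G_n^{1/2}}\bigr)^2
  =\frac{e^{-c_n/4}}x.
\]
The generating functional of the Poisson process yields
\(\E F=e^{-1/x}\) and \(\E{F^2}=e^{-2/x+I}\). Since \(I\leq1/x\),
\[
  \operatorname{Var}F=e^{-2/x}(e^I-1)\leq Ie^{I-2/x}\leq I.
\]
For \(E\in\sigma(\eta_{(n)})\), it follows that
\[
  \bigl|\Pp\{E,\ \eta_\varnothing>x\}
  -\Pp\{E\}\Pp\{\eta_\varnothing>x\}\bigr|
  =|\operatorname{Cov}(\one_E,F)|\leq\sqrt I.
\]
Dividing by \(\Pp\{\eta_\varnothing>x\}=1-e^{-1/x}\) proves (iii).

If the assumptions of (i) fail, then \(\Delta\geq8\log b\) or
\(c_n\to\infty\). In these cases (ii) or (iii), respectively, gives
\(r_n(x)\to0\) for every \(x\).
\end{proof}

\end{document}
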